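# Bounding the Misclassification Rate of Debiased Sparse Discriminant Analysis via Completing the Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiong et al. bounded the misclassification rate of linear discriminant analysis (LDA) with a plug-in precision matrix. They combined this bound with convergence rates for the Graphical Lasso to obtain a guarantee for their debiased classifier, $\mathcal{DBSDA}$. We prove both results in a few lines, with stronger conclusions and no convergence rate. The key is that a debiased precision matrix never exceeds the inverse sample covariance matrix, whichever estimator was debiased. Like the original argument, ours needs a lower eigenvalue bound on the plug-in matrix. The original does not verify this hypothesis for the debiased matrix. We verify it by an elementary argument under explicit tuning and sparsity conditions, and we show by example that the guarantee is false if it is simply dropped.**

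***Index Terms*—Debiasing, Graphical Lasso, linear discriminant analysis, misclassification rate.**

## I. Introduction

Linear discriminant analysis (LDA) separates two classes by a hyperplane computed from the class means and a precision matrix. When the dimension $p$ is not small relative to the sample size $m$, the inverse sample covariance matrix is unreliable or undefined. Witten and Tibshirani [2] proposed regularized replacements such as the Graphical Lasso [3], which gives sparse discriminant analysis (SDA).

Regularization introduces bias. Xiong *et al.* [1] therefore proposed $\mathcal{DBSDA}$, which uses the desparsified estimator of Janková and van de Geer [4]. Their main theorem [1, Thm. 2] bounds the misclassification rate through the spectral norm of the plug-in matrix. Its principal application [1, Thm. 5] is the bound for $\mathcal{DBSDA}$. There the norm is controlled through the distance to the true precision matrix, so the proof depends on the estimation theory of the Graphical Lasso [4]–[6]. We show that this distance is not needed.

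*Contributions:*

1) We derive a sharper form of [1, Thm. 2] from one Gaussian tail probability and one chain of inequalities (Theorem 1).
2) We derive [1, Thm. 5] by completing a square (Theorem 2). The proof uses only hypotheses that the original proof uses. It applies to every symmetric initial estimator and removes the term $p\log p$.
3) We examine the eigenvalue hypothesis that [1] leaves unchecked. It holds for a suitably tuned Graphical Lasso in the range where it is needed (Theorem 3). Without it, $\mathcal{DBSDA}$ can be worse than guessing (Proposition 1).

Section II fixes the setting. Section III contains the complete new proof of both results. Sections IV and V treat the unchecked hypothesis, and Sections VI and VII discuss earlier work and conclude.

## II. Preliminaries

This section defines the classifiers and states the bounds to be proved. Table I collects the notation.

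**TABLE I. Notation**

| Symbol | Meaning |
|---|---|
| $\mu^*_\pm,\ \Sigma^*,\ \Theta^*$ | class means, common covariance matrix, its inverse |
| $\bar\mu_\pm,\ \bar\mu$ | sample class means, their midpoint |
| $\Delta^*,\ \bar\Delta$ | $\mu^*_+-\mu^*_-$ and $\bar\mu_+-\bar\mu_-$ |
| $\pi_\pm,\ m_0$ | class priors, size of the smaller training class |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Euclidean, spectral and Frobenius norms |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\Phi$ | standard normal distribution function |

### A. LDA, SDA, and $\mathcal{DBSDA}$

Class $\ell\in\{+1,-1\}$ has law $\mathcal N(\mu^*_\ell,\Sigma^*)$ on $\mathbb R^p$. We observe independent pairs $(x_i,\ell_i)$, $1\le i\le m$, condition on the labels, and assume $m_0\ge2$. Almost surely $\bar\Delta\neq0$. The pooled sample covariance matrix is $\bar\Sigma=m^{-1}\sum_i(x_i-\bar\mu_{\ell_i})(x_i-\bar\mu_{\ell_i})^T$.

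For a symmetric matrix $A$, let $R(A)$ be the misclassification rate, given the training data, of

$$f_A(x)=\operatorname{sign}\big((x-\bar\mu)^TA\bar\Delta\big).\tag{1}$$

This is the rate analyzed in [1, Eq. (2)]. Classical LDA takes $A=\bar\Sigma^{-1}$. SDA takes the Graphical Lasso

$$\widehat\Theta=\arg\min_{\Theta\succ0}\Big(\operatorname{tr}(\bar\Sigma\Theta)-\log\det\Theta+\lambda\sum_{j\ne k}|\Theta_{jk}|\Big).\tag{2}$$

$\mathcal{DBSDA}$, in the form analyzed in [1, Eq. (18)], takes

$$\widehat\Theta^D=2\widehat\Theta-\widehat\Theta\bar\Sigma\widehat\Theta.\tag{3}$$

### B. The Bounds of Xiong et al.

The proof in [1] uses three assumptions.

*Assumption 1:* $|\bar\mu_\ell-\mu^*_\ell|\le\frac C2\sqrt{p/m}$ for both classes.

*Assumption 2:* $|\bar\Delta|\le2L$, and the plug-in matrix satisfies $A\succeq L^{-2}I$.

*Assumption 3:* $K^{-1}I\preceq\Sigma^*\preceq KI$.

In [1], Assumption 2 is deduced for $A=\bar\Sigma^{-1}$ from the stronger condition $|x_i|\le L$. The main theorem [1, Thm. 2] states that

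$$R(A)\le\Phi\left(\frac C2\sqrt{\frac{Kp}m}-\frac{|\bar\Delta|}{2\sqrt K L^2\|A\|}\right).\tag{4}$$

For equal priors, [1, Thm. 5] states that with high probability

$$R(\widehat\Theta^D)\le\Phi\left(c_1\sqrt{\frac pm}-c_2\frac{\sqrt m}{\sqrt m+\sqrt{p\log p}}\right).\tag{5}$$

Here we have written out the $\mathcal O(\cdot)$ of [1], whose constants $c_1,c_2>0$ absorb $C$, $K$, $L$ and the distance between the means. The proof of (5) in [1] applies (4) to $A=\widehat\Theta^D$, so it uses Assumption 2 for that matrix.

### C. Gaussian Concentration

We use one standard probabilistic fact [7, Cor. 5.35]. Let $G$ be an $n\times k$ matrix of independent standard normal entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all $v\in\mathbb R^k$ satisfy

$$(\sqrt n-\sqrt k-t)|v|\le|Gv|\le(\sqrt n+\sqrt k+t)|v|.$$

Put

$$\delta=\max_\ell|\Theta^{*1/2}(\bar\mu_\ell-\mu^*_\ell)|,\qquad\varepsilon=\frac{\sqrt p+1+t}{\sqrt{m_0}}.$$

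Apply the fact to the two standardized sample means, which are $p\times1$ Gaussian matrices. Apply it also to $m\bar\Sigma$, which has the law of $\Sigma^{*1/2}G^TG\Sigma^{*1/2}$ with $G$ of size $(m-2)\times p$. Since $\sqrt{m-2}\ge\sqrt m-1$, with probability at least $1-6e^{-t^2/2}$,

$$\delta\le\varepsilon,\qquad(1-\varepsilon)|\Sigma^{*1/2}v|\le|\bar\Sigma^{1/2}v|\le(1+\varepsilon)|\Sigma^{*1/2}v|\quad\text{for all }v.\tag{6}$$

With constant priors, $m_0$ is of order $m$ with high probability. Then $\varepsilon=O(\sqrt{p/m})$ for any $t=O(\sqrt p)$.

## III. Main Theory: Short Proofs of the Misclassification Bounds

Both bounds come from projecting onto the discriminant direction. Write

$$\beta=A\bar\Delta,\qquad q=\bar\Delta^TA\bar\Delta,\qquad\sigma=|\Sigma^{*1/2}\beta|.$$

*Lemma 1:* If $\beta\ne0$, then $R(A)\le\Phi\big(\delta-q/(2\sigma)\big)$.

*Proof:* For a test point $x$ of class $\ell$, the score $\ell\beta^T(x-\bar\mu)$ is normal with standard deviation $\sigma$. Its mean is $q/2+\ell\beta^T(\mu^*_\ell-\bar\mu_\ell)$, which is at least $q/2-\delta\sigma$ by Cauchy–Schwarz. An error requires a nonpositive score. □

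### A. Misclassification Rate of LDA

*Theorem 1:* Under Assumptions 1–3,

$$R(A)\le\Phi\left(\frac C2\sqrt{\frac{Kp}m}-\frac{|\bar\Delta|}{2L\sqrt{K\|A\|}}\right).$$

Since $L^2\|A\|\ge1$, this implies (4).

*Proof:* We have $\sigma^2\le K|A\bar\Delta|^2\le K\|A\|q$, together with $q\ge|\bar\Delta|^2/L^2$ and $\delta\le\frac C2\sqrt{Kp/m}$. Substitute these in Lemma 1. □

### B. Misclassification Rate of $\mathcal{DBSDA}$

*Theorem 2:* Let $T$ be any symmetric matrix, possibly depending on the data, and let $A=2T-T\bar\Sigma T$. If $A\succeq L^{-2}I$, then on the event (6),

$$R(A)\le\Phi\left(\varepsilon-(1-\varepsilon)\frac{|\bar\Delta|}{2L}\right).\tag{7}$$

In particular, Assumption 2 gives $R(A)\le\Phi\big(2\varepsilon-|\bar\Delta|/(2L)\big)$.

*Proof:* If $\varepsilon\ge1$, then (7) follows from Lemma 1 and $q>0$. Otherwise $\bar\Sigma\succ0$ by (6), and

$$\bar\Sigma^{-1}-A=(T-\bar\Sigma^{-1})\,\bar\Sigma\,(T-\bar\Sigma^{-1})\succeq0.\tag{8}$$

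Hence $\bar\Sigma\preceq A^{-1}$, and so

$$(1-\varepsilon)^2\sigma^2\le\beta^T\bar\Sigma\beta\le\beta^TA^{-1}\beta=q.$$

Thus $q/\sigma\ge(1-\varepsilon)\sqrt q\ge(1-\varepsilon)|\bar\Delta|/L$. Apply Lemma 1. □

Taking $T=\widehat\Theta$ proves (5), with the fraction $\sqrt m/(\sqrt m+\sqrt{p\log p})$ improved to $1$. The proof used neither sparsity, nor the value of $\lambda$, nor Assumption 3.

*Remark 1 (other conventions):* Only the lower bound on $\bar\Sigma$ was used, so Theorem 2 holds with any $S\succeq\bar\Sigma$ in its place. This includes the uncentered second-moment matrix and the matrix centered at $\bar\mu$, both of which appear in [1]. With balanced labels $\pm1$ and the latter $S$, the update [1, Eq. (14)] equals $(\frac32\widehat\Theta-\widehat\Theta S\widehat\Theta)\bar\Delta$, which differs slightly from (3). Up to a positive factor, it is the case $T=\frac43\widehat\Theta$.

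*Remark 2 (priors):* Theorems 1 and 2 hold for (1) with any priors. Suppose the intercept $\tau=\log(\pi_+/\pi_-)$ is added to the score, and say $\tau\ge0$. For any $b\le q/(2\sigma)-\delta$, the proof of Lemma 1 bounds the rate by $g(\tau/\sigma)$, where

$$g(u)=\pi_+\Phi(-b-u)+\pi_-\Phi(-b+u).$$

The derivative $g'(u)$ has the sign of $2bu-\tau$. So $g(\tau/\sigma)\le g(0)=\Phi(-b)$ whenever $2b\le\sigma$. Since $\sigma\ge|\bar\Delta|/(\sqrt KL^2)$, the bound (4) extends to this rule with $\max\{1,\|A\|\}$ in place of $\|A\|$.

*Remark 3 (non-Gaussian data):* The extension in [1, Thm. 3] carries over unchanged. By Pinsker's inequality, replacing Gaussian test laws $N_\ell$ by arbitrary laws $P_\ell$ adds at most $\sum_\ell\pi_\ell\sqrt{D_{\rm KL}(P_\ell\|N_\ell)/2}$ to the rate.

## IV. The Eigenvalue Hypothesis for the Graphical Lasso

A bound on the samples does not make $\widehat\Theta^D$ positive definite. This section supplies the step missing from [1], replacing Assumption 2 by conditions on $\lambda$ and $\Theta^*$. No convergence rate is quoted here either.

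### A. A Deterministic Comparison

For $\lambda>0$ and $\bar\Sigma$ with positive diagonal, (2) has a unique minimizer. It is characterized by the first-order condition [6, Lemma 3]

$$\widehat\Theta^{-1}=\bar\Sigma+\lambda Z,\tag{9}$$

where $Z_{jj}=0$, and $|Z_{jk}|\le1$ and $Z_{jk}\widehat\Theta_{jk}=|\widehat\Theta_{jk}|$ for $j\ne k$.

*Lemma 2:* Let $\Sigma^\circ\succ0$ agree with $\bar\Sigma$ on the diagonal and differ from it by at most $\lambda$ in each entry. Suppose its inverse $\Theta^\circ$ has $s$ nonzero off-diagonal entries, and $\lambda\sqrt s\,\|\Theta^\circ\|\le1/10$. Then $\frac34\Theta^\circ\preceq\widehat\Theta\preceq\frac54\Theta^\circ$.

*Proof:* Let $\nu_i>0$ be the eigenvalues of $\Sigma^{\circ1/2}\widehat\Theta\Sigma^{\circ1/2}$, and let $r=(\sum_i(\nu_i-1)^2)^{1/2}$. Put $M=\widehat\Theta^{-1}-\Sigma^\circ$ and $H=\widehat\Theta-\Theta^\circ$, so that $\|H\|_F\le r\|\Theta^\circ\|$.

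By (9), $M$ has zero diagonal and entries at most $2\lambda$ in absolute value. Wherever $\Theta^\circ_{jk}=0$,

$$M_{jk}H_{jk}=(\bar\Sigma-\Sigma^\circ)_{jk}\widehat\Theta_{jk}+\lambda|\widehat\Theta_{jk}|\ge0.$$

Cauchy–Schwarz over the remaining $s$ entries gives

$$\frac{r^2}{1+r}\le\sum_i\frac{(\nu_i-1)^2}{\nu_i}=-\operatorname{tr}(MH)\le2\lambda\sqrt s\,\|H\|_F\le\frac r5.$$

Hence $r\le1/4$, and every $\nu_i$ lies in $[3/4,5/4]$. □

### B. Misclassification Rate Without Assumption 2

*Theorem 3:* Assume equal priors and Assumption 3. Let $\Theta^*$ have $s$ nonzero off-diagonal entries, and put $\eta=(3+t+2\sqrt{\log p})/\sqrt m$. Suppose

$$\lambda\ge6K\eta,\qquad\lambda\sqrt s\le\frac1{12K}.\tag{10}$$

Then, with probability at least $1-7e^{-t^2/2}$,

$$R(\widehat\Theta^D)\le\Phi\left(\big(2K+60K^{5/2}|\Delta^*|\big)\varepsilon-\frac{|\Delta^*|}{4\sqrt K}\right).\tag{11}$$

*Proof:* Work on the event (6), where $|\bar\Delta-\Delta^*|\le2\sqrt K\varepsilon$. Also apply the covariance bound in (6) to each pair of coordinates, with $t+2\sqrt{\log p}$ in place of $t$ and with its actual denominator $\sqrt m$. Outside a further event of probability at most $e^{-t^2/2}$, it holds with $\eta$ in place of $\varepsilon$ for every $v$ supported on a pair.

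*Case 1: $\varepsilon\le1/(60K^2)$.* Let $\Gamma$ be diagonal with $\Gamma_{jj}=(\bar\Sigma_{jj}/\Sigma^*_{jj})^{1/2}$, and put $\Sigma^\circ=\Gamma\Sigma^*\Gamma$. This matrix has the diagonal of $\bar\Sigma$, and its inverse has the zero pattern of $\Theta^*$.

By (6), $\|\Gamma-I\|\le\varepsilon$, and both $\bar\Sigma$ and $\Sigma^\circ$ are within $3K\varepsilon\le1/(20K)$ of $\Sigma^*$ in spectral norm. Both therefore lie between $0.95\Sigma^*$ and $1.05\Sigma^*$. Since $\eta\le3\varepsilon\le1$, the same estimate on the $2\times2$ principal submatrices gives $|\bar\Sigma_{jk}-\Sigma^\circ_{jk}|\le6K\eta\le\lambda$.

As $\|\Theta^\circ\|\le K/0.95$, Lemma 2 applies and yields

$$\tfrac23\Theta^*\preceq\widehat\Theta\preceq\tfrac43\Theta^*.\tag{12}$$

Thus $\bar\Sigma\preceq1.05\Sigma^*\preceq1.4\,\widehat\Theta^{-1}$, and so $\widehat\Theta^D\succeq0.6\,\widehat\Theta\succeq I/(3K)$. Now (7) with $L^2=3K$ gives

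$$R(\widehat\Theta^D)\le\Phi\left(\varepsilon-\frac{|\bar\Delta|}{4\sqrt K}\right)\le\Phi\left(\frac32\varepsilon-\frac{|\Delta^*|}{4\sqrt K}\right).$$

This implies (11), because $K\ge1$.

*Case 2: $\varepsilon>1/(60K^2)$.* Every symmetric $A$ has $|q|\le\sigma\sqrt K|\bar\Delta|$. Lemma 1 then gives $R(A)\le\Phi(2K\varepsilon+\sqrt K|\Delta^*|/2)$. This also holds if $\beta=0$, when the rule is constant and $R(A)=1/2$. Finally,

$$\frac{\sqrt K|\Delta^*|}2+\frac{|\Delta^*|}{4\sqrt K}\le\sqrt K|\Delta^*|\le60K^{5/2}|\Delta^*|\,\varepsilon,$$

which gives (11). □

*Remark 4:* Take $t=\sqrt{\log p}$, and let $\lambda$ be a large constant times $\sqrt{\log p/m}$, as in [5]. Then (10) asks only that $s\log p/m$ be small. The Frobenius rate on which [1] relies is proved in [5] under the stronger condition $(p+s)\log p/m\to0$. Moreover, (10) served only to obtain (12). So (11) also holds on (6) whenever $\|\widehat\Theta-\Theta^*\|\le1/(3K)$. This covers settings where spectral consistency comes from irrepresentability and a degree bound, as in [4] and [6].

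*Remark 5:* Under the same conditions, (11) holds for SDA too. Indeed, for $A=\widehat\Theta$, (12) gives $\sigma^2\le\frac43q$ and $q\ge2|\bar\Delta|^2/(3K)$, so $q/(2\sigma)\ge|\bar\Delta|/(4\sqrt K)$. This yields the bound of [1, Thm. 4].

## V. A Synthetic Counterexample

The next example shows that (5) does not follow from assumptions on $\Sigma^*$ and $\bar\Sigma$ of the kind listed in Section II, even with the usual order of $\lambda$. It also shows that the constant in the second condition of (10) cannot be made arbitrarily large.

*Proposition 1:* Let $p\to\infty$, with equal priors and balanced samples of total size $m=2\lceil p\log p\rceil$. Let $\lambda=a\sqrt{\log p/m}$ for a fixed $a\ge108$. There are Gaussian models with $K=3$, $|\Delta^*|=2$, $s\le p$ and $\lambda\sqrt s\to4$ for which, in probability,

$$R(\widehat\Theta^D)\to\Phi(1/\sqrt3)\approx0.72,\qquad R(\widehat\Theta)\to\Phi(-1/\sqrt3)\approx0.28.$$

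The right side of (5) has upper limit at most $1/2$, so (5) fails.

*Proof:* Put $k=1+\lceil4/\lambda\rceil$ and $\rho=2/(k-1)\le\lambda/2$. Let $\Sigma^*$ have unit diagonal, entries $\rho$ between distinct coordinates among the first $k$, and zeros elsewhere. Its eigenvalues are $3$, $1-\rho$ and $1$, and $s=k(k-1)\sim32p/a^2$. Let $u$ be a unit eigenvector for the eigenvalue $3$, and set $\mu^*_\pm=\pm u$.

Take $t=\sqrt{\log p}$ and work on the events in the proof of Theorem 3, whose probability tends to one. For large $p$, the bound on pairs gives $|\bar\Sigma_{ij}-\Sigma^*_{ij}|\le9\eta\le\lambda/2$. So all off-diagonal entries of $\bar\Sigma$ are at most $\lambda$ in absolute value, and (9) gives $\widehat\Theta=\operatorname{diag}(\bar\Sigma)^{-1}$.

Since $\varepsilon\to0$, we have $\widehat\Theta=I+o(1)$ and $\widehat\Theta^D=2I-\Sigma^*+o(1)$ in spectral norm. Also $\bar\mu=o(1)$ and $\bar\Delta=2u+o(1)$. Consequently,

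$$\widehat\Theta\bar\Delta=2u+o(1),\qquad\widehat\Theta^D\bar\Delta=-2u+o(1).$$

In class $\ell$ we have $u^Tx\sim\mathcal N(\ell,3)$, which gives both limits. The last assertion holds because $p/m\to0$. □

Here $\bar\Sigma^{-1}$ satisfies Assumption 2 with $L=2$ with probability tending to one, and SDA attains the Bayes rate in the limit. Debiasing reverses the discriminant direction.

## VI. Related Work and Discussion

The closest work is [1], to which the classifier and the bounds (4) and (5) are due. A companion paper [8] studies the asymptotics of a debiased discriminant, and Yang *et al.* [9] analyze the plug-in matrix (3), again through convergence rates. We know of no earlier proof of (5) that avoids such rates. Those rates rest on a Taylor expansion of the log-determinant with a localization argument [5], or on a primal–dual witness construction [4], [6]. Section III replaces them with the identity (8) and the Gaussian bound (6).

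The individual tools have precedents. Lemma 1 is the classical Gaussian error calculation, and Bickel and Levina [10] bounded the error of a linear rule through a condition number. The map $T\mapsto2T-T\bar\Sigma T$ is one step of Schulz's iteration [11], and (8) is its familiar error identity. Janková and van de Geer [12] describe debiasing as a Newton step. What we use is the sign of the error in (8) rather than its size.

Lemma 2 is a variant of the estimate of Rothman *et al.* [5], who also observed that normalizing the diagonal removes $p$ from $p+s$. They normalize the estimator, whereas we rescale the comparison matrix. The sum $\sum_i(\nu_i-1)^2/\nu_i$ is a multiple of the symmetrized Stein loss, which Soloff *et al.* [13] bounded through first-order conditions for a sign-constrained estimator.

Two limitations remain. Like (5), our bounds for $\mathcal{DBSDA}$ fall below $1/2$ only when $p/m$ is small enough. Also, neither they nor the bounds of [1] show that $\mathcal{DBSDA}$ improves on SDA. The SDA bound in [1] has $(p+d)\log p$ in place of $p\log p$, where $d\le p$ is the maximal degree, so the two agree up to constants.

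## VII. Conclusion

The main misclassification bound of [1] follows from a one-dimensional Gaussian calculation. Its application to $\mathcal{DBSDA}$ follows by completing a square, for any initial estimator and with no logarithmic loss. The eigenvalue hypothesis used in [1] cannot simply be omitted, but for the Graphical Lasso it can be replaced by the conditions (10).
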